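# Beyond Activation Regularization: A Floor on Neural Collapse for Deep ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse ($\mathcal{NC}$) is usually explained by models that penalize the features instead of the weights. For such a penalty, Hong and Ling showed that three ReLU layers collapse generic data exactly, and they left weight decay open. We show that for cross-entropy with weight decay the conclusion is reversed.

Take an arbitrary dataset in the unit ball with $K$ classes of $n$ points, and add Gaussian noise of a small level $\sigma$. Suppose $n\gg\sigma^{-2}$ and the dimension is $O(n)$. For any fixed depth and weight decay, consider any nonzero stationary point of a ReLU network without hidden biases, of any width. In every hidden layer, the ratio of within-class to between-class variance is at least $(1-o(1))K\sigma^2/(K-1)$.

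For global minimizers on Gaussian mixtures, the ratio is of order exactly $\sigma^2$ in every layer, uniformly in the depth, the widths and the small weight decay. Hidden biases do not change this unless the weight decay is exponentially small in the signal-to-noise ratio. For networks with biases on general separated distributions, the ratio decays at most polylogarithmically as the weight decay vanishes, whereas under the square loss the outputs collapse at a linear rate.

## 1 Introduction

A classifier trained well past zero training error tends to map all training points of a class to nearly the same feature vector. This is the first part of *neural collapse* [20]; the other parts describe the geometry of the class means. Most of the theory predicts that this collapse is exact at the optimum of the regularized objective. In this work we show that the prediction fails for plain ReLU networks trained with cross-entropy and weight decay, and we determine how much variability remains.

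To be precise, consider a network with $L\ge2$ layers,
$$
h_1(x)=x,\qquad h_{\ell+1}(x)=\big(W_\ell^\top h_\ell(x)+b_\ell\big)_+\quad(1\le \ell<L),\qquad f(x)=W_L^\top h_L(x)+b_L\in\mathbb R^K .
\tag{1.1}
$$
We also write $h_{L+1}=f$. The training set $\{x_{ki}\}\subset\mathbb R^d$ has $K\ge 2$ classes of $n$ points, and $N=Kn$. For a feature map $h$ with class means $\bar h_k$ and global mean $h_G$, put
$$
\operatorname{Tr}\Sigma_W(h)=\frac1N\sum_{k,i}\|h(x_{ki})-\bar h_k\|^2,\qquad
\operatorname{Tr}\Sigma_B(h)=\frac1K\sum_k\|\bar h_k-h_G\|^2,\qquad
\mathcal{NC}_1(h)=\frac{\operatorname{Tr}\Sigma_W(h)}{\operatorname{Tr}\Sigma_B(h)} .
$$
This is the metric used in [22, 26]. It is read as $+\infty$ if the denominator vanishes. Variability collapse means $\mathcal{NC}_1(h_L)=0$.

The standard explanation is the unconstrained feature model (UFM) [5, 18, 31]. It treats the features as free variables, and replaces the weight decay of the earlier layers by a penalty on the features. Its minimizers collapse exactly, for a broad family of losses [30]. The same holds for the deep UFM with two classes [23]. With more classes the geometry of the means changes, but last-layer variability collapse remains optimal [24].

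Hong and Ling [9] put the network and the data back, while keeping the penalty on the features. They proved that two layers collapse exactly when the dimension is large enough, and that three wide layers collapse generic data in any dimension. They left the role of weight decay for future work.

The positive results now known for weight decay all use further ingredients. The square loss and a linear head are used in [12, 28]. Residual connections and layer normalization are used in [22]. The optimality result of [29] leaves the first layer unpenalized.

Results in the other direction concern restricted models. The closest is due to Min, Zhu and Vidal [17]. For two-layer networks on orthogonally separable data, they show that gradient flow collapses the directions of the features but not their lengths. Inexact collapse has also been analyzed in a perturbed UFM [26], in kernel descriptions of shallow networks [13], and in deep linear networks [6]. A floor caused by label information inside coarse categories is derived in [1], and the failure of collapse on test data is documented in [10]. This leaves the following question.

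> **Question 1.** *Does variability collapse on the training set survive when a deep nonlinear network is penalized through its weights?*

Experiments show the variability decreasing from layer to layer [8], so one may hope that enough layers make the UFM accurate.

> **Question 2.** *Can depth or width remove the variability that remains?*

Finally, one may hope to recover collapse by letting the weight decay tend to zero.

> **Question 3.** *How small must the weight decay be to reach a given degree of collapse?*

Our contributions are as follows.

(a) For general data with a small Gaussian perturbation, we prove an explicit floor on $\mathcal{NC}_1$ in every hidden layer. It holds at stationary points, and not only at global minimizers.

(b) For Gaussian mixtures with any number of classes, we prove upper and lower bounds of the same order, with constants independent of depth and width.

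(c) For general separated distributions, we show that cross-entropy needs an exponentially smaller weight decay than the square loss.

To our knowledge, these are the first lower bounds of this kind for deep nonlinear multiclass networks. The proofs never identify the minimizers, which are unknown even for the deep UFM [24].

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $e_k$ is the $k$-th one-hot vector. For a scalar or vector function $g$, we let $\bar g_k$ be its mean over class $k$ and put
$$\operatorname{sd}_k(g)^2=\frac1n\sum_i\|g(x_{ki})-\bar g_k\|^2 .$$
When convenient we use a single index $1\le i\le N$, with labels $y_i$ and classes $I_k=\{i:y_i=k\}$. The *margin* of $v\in\mathbb R^K$ for the label $y$ is $v_y-\max_{k\ne y}v_k$.

### 1.2 Organization

Section 2 describes the model and states the theorems. Section 3 proves them. Section 4 collects auxiliary facts.

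## 2 Preliminaries and main theorems

We study the objective
$$
R_N(\theta)=\mathcal E(f)+\frac\lambda2\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad
\mathcal E(f)=\frac1N\sum_{i=1}^N\ell_{CE}(f(x_i),y_i),
\tag{2.1}
$$
where $\lambda>0$ and $\ell_{CE}(v,y)=\log\sum_ke^{v_k}-v_y$. As in [22], the biases are not penalized.

**Homogeneous and biased networks.** A network is *homogeneous* if the hidden biases $b_1,\dots,b_{L-1}$ are fixed at zero, as in the networks analyzed in [9]. It is *biased* if they are trained. The output bias $b_L$ is trained, although in Theorem 2.1 it may also be fixed at zero.

**Definition 2.1 (Stationary point).** A parameter $\theta$ is *stationary* if $0$ belongs to the Clarke subdifferential of $R_N$ at $\theta$. It is *nonzero* if some $W_\ell\neq0$.

Local minimizers are stationary. Under standard step size conditions, so are the limit points of bounded runs of the stochastic subgradient method [4].

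Let $\gamma(\theta)$ be the smallest margin on the training set, and define
$$
B(\theta)=\prod_{\ell=1}^L\|W_\ell\|_F,\qquad
\Lambda(\theta)=\min\left\{\frac{B(\theta)}{\gamma(\theta)},\ \frac{B(\theta)^{1-2/L}}{\lambda}\right\}.
$$
The first entry is the inverse of the normalized margin. It is omitted if $\gamma(\theta)\le0$.

### 2.1 $\mathcal{NC}$ under weight decay with general data

**Theorem 2.1 (Variability floor for general datasets).** *Fix $K\ge2$, $\Lambda,\tau\ge1$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on these numbers, with the following property.*

*Let $x_{ki}=s_{ki}+\sigma z_{ki}$, where the $s_{ki}$ are arbitrary fixed points of the unit ball and the $z_{ki}\sim\mathcal N(0,I_d)$ are independent. Suppose*
$$
d\le\tau n,\qquad L\max\Big\{\sigma^2,\frac1{n\sigma^2}\Big\}\le c .
\tag{2.2}
$$
*Then the following holds with probability at least $1-Ce^{-cn\sigma^2}$, simultaneously for all widths and all $\lambda>0$. Every nonzero stationary point of a homogeneous network with $\Lambda(\theta)\le\Lambda$ satisfies*
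$$
\mathcal{NC}_1(h_\ell)\ \ge\ (1-\eta)\,\frac{K}{K-1}\,\sigma^2,\qquad 2\le\ell\le L .
\tag{2.3}
$$
*Moreover, every nonzero stationary point has $\Lambda(\theta)\le\lambda^{-1}(\lambda^{-1}\log K)^{L/2-1}$.*

The theorem can be used in two ways. For fixed $\lambda$ and $L$, the last assertion shows that (2.3) holds at *all* nonzero stationary points, with no assumption on the points $s_{ki}$ or their labels. For stationary points with normalized margin at least $1/\Lambda$, the constants do not depend on $\lambda$, so the floor persists as $\lambda\to0$.

This answers Question 1 in the negative. If $Kn\le d\le\tau n$, the same data are linearly independent almost surely. With activation regularization, two layers then collapse them exactly [9, Theorem 2.2(b)].

The constant in (2.3) is optimal for $K=2$. Take $d=1$, $s_{ki}=\pm1$, $L=2$, $b_L=0$, a small fixed $\lambda$, and $\sigma^2\log n\to0$. For two neurons of opposite signs, the objective splits into two smooth problems with nonzero minimizers. The resulting stationary point has features $(a\,x_+,\ a'(-x)_+)$ with $a,a'>0$, and these give $\mathcal{NC}_1=(2+o(1))\sigma^2$.

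The proof rests on two observations. A homogeneous network transmits the radial part of the noise unless it memorizes that noise. Stationarity rules out such memorization, because it forces $W_1$ to lie close to the span of a small fraction of the training points. The details are in Section 3.2.

### 2.2 $\mathcal{NC}$, depth and SNR

We next consider the Gaussian mixture model
$$
x_{ki}=\mu_k+\sigma z_{ki},\qquad \|\mu_k\|\le1,\qquad \sigma_{\min}([\mu_1,\dots,\mu_K])\ge\Delta>0,
\tag{2.4}
$$
where $d\ge K$. The signal-to-noise ratio (SNR) is of order $1/\sigma$. For global minimizers we can remove the dependence on the depth, prove a matching upper bound, and allow hidden biases.

**Theorem 2.2 (Variability for the mixture with $K$ clusters).** *Fix $K$, $\Delta$ and $\eta\in(0,1/2)$. There are $C=C(K,\Delta)$ and $c=c(K,\Delta,\eta)>0$ with the following property. Suppose*
$$
n\ge1/c,\qquad \sigma\,(1+d/n)\sqrt{\log n}\le c .
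\tag{2.5}
$$
*Then, with probability at least $1-\eta$, the following holds for all $L\ge2$, all widths, all $0<\lambda\le c/L$, every global minimizer of (2.1), and every $2\le \ell\le L$.*

*(a) If the network is homogeneous, then*
$$(1-\eta)\frac K{K-1}\sigma^2\le\mathcal{NC}_1(h_\ell)\le C\sigma^2 .$$

*(b) If the network is biased and $\lambda\ge e^{-c/\sigma}$, then*
$$\sigma^2/C\le\mathcal{NC}_1(h_\ell)\le C\sigma^2 .$$
*Moreover, for some class $k$, some convex combination $\psi$ of the logit gaps $f_k-f_j$, $j\ne k$, satisfies $\operatorname{sd}_k(\psi)\ge(1-\eta)\sigma\bar\psi_k>0$.*

This answers Question 2. Up to a constant factor, the last hidden layer of an arbitrarily deep and wide optimal network is no more collapsed than the first. When $d/n$ is a constant larger than one, (2.5) reads $\sigma\lesssim1/\sqrt{\log n}$. This is the regime in which [9, Theorem 2.4(a)] gives exact collapse under activation regularization.

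Part (b) needs a different mechanism, because a biased network can saturate and be constant on each cluster. Dividing all biases by $t\in(0,1)$ turns $f(x)$ into $f(tx)/t$ and leaves the penalty unchanged. If $f$ were flat on the clusters, this would enlarge the margins for free. A minimizer must therefore respond to a small shift of its input. The Chapman–Robbins form of the Cramér–Rao inequality [2] converts this response into variance. The proof is in Section 3.4.

### 2.3 $\mathcal{NC}$ and the loss function

The same mechanism applies to classes of arbitrary shape. Let class $k$ consist of $n$ independent samples from a distribution $P_k$. Assume that the supports $S_1,\dots,S_K$ are pairwise disjoint compact subsets of the unit ball, and that for some $\alpha>0$,
$$
P_k(\partial S_k)=0,\qquad P_k\big(\{x':\|x'-x\|\le r\}\big)\ge\alpha r^d\quad(x\in S_k,\ 0<r\le1).
\tag{2.6}
$$
For example, $S_k$ may be a finite union of convex bodies on which $P_k$ has a density bounded below. Linear separability is not required.

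**Theorem 2.3 (Cross-entropy versus square loss).** *There are $c,C,D_0>0$, depending only on $P_1,\dots,P_K$, such that the following holds with probability $1-O(n^{-1})$. Consider a biased network of any depth whose first hidden layer has at least $D_0$ neurons, and let $\lambda\le c/L$.*

*(a) If $\lambda\ge\exp(-c(n/\log n)^{1/d})$, every global minimizer of (2.1) satisfies*
$$
\mathcal{NC}_1(h_\ell)\ge\frac{c}{\log^{d+2}(1/\lambda)},\qquad 2\le\ell\le L+1 .
$$

*(b) Replace $\ell_{CE}(v,y)$ by $\frac12\|v-e_y\|^2$. If $L\ge3$ and the last hidden layer has at least $2K$ neurons, every global minimizer satisfies $\mathcal{NC}_1(f)\le C\lambda L$.*

This addresses Question 3. For large $n$, reaching $\mathcal{NC}_1(f)\le\epsilon$ with cross-entropy requires $\lambda\le\exp(-(c/\epsilon)^{1/(d+2)})$. With the square loss, $\lambda\asymp\epsilon/L$ suffices. The UFM predicts exact collapse for both losses.

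The results have the following limits. They concern the architecture (1.1), without normalization or skip connections, so they are consistent with [22]. They do not exclude approximate collapse, since the floor is small when the data are clean. We do not know whether the lower bound on $\lambda$ in Theorem 2.2(b) is necessary, and we do not claim that the exponent $d+2$ is optimal.

## 3 Proofs

### 3.1 Basic estimates

Suppose $B=B(\theta)>0$. Put $A=W_1/\|W_1\|_F$ and $B_\ell=\prod_{j<\ell}\|W_j\|_F$. Since the ReLU is $1$-Lipschitz, for $2\le\ell\le L+1$ we have
$$
\|h_\ell(x)-h_\ell(x')\|\le B_\ell\|A^\top(x-x')\|,\qquad
\|f(x)-f(x')\|\le\frac B{B_\ell}\|h_\ell(x)-h_\ell(x')\| .
\tag{3.1}
$$
A variance is half the mean squared pairwise distance. Hence
$$
\operatorname{Tr}\Sigma_W(h_\ell)\ge(B_\ell/B)^2\operatorname{Tr}\Sigma_W(f).
\tag{3.2}
$$
We also note that two vectors with margin at least $\gamma>0$ for different labels are at distance at least $\sqrt2\gamma$.

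**Lemma 3.1 (Radial noise is transmitted).** *Let $\varphi:\mathbb R^d\to\mathbb R$ be piecewise linear and positively homogeneous. Suppose $|\varphi(x)-\varphi(x')|\le\|A^\top(x-x')\|$ with $\|A\|_F\le1$. Let $Q$ be an orthogonal projector, $s\in\mathbb R^d$ and $z\sim\mathcal N(0,I_d)$. Then*
$$
\Big|\sigma^{-1}\mathbb E\big[\langle z,s\rangle\,\varphi(s+\sigma Qz)\big]-\varphi(s)\Big|\le\|A^\top(I-Q)s\|+2\sigma .
$$

**Proof.** Put $x=s+\sigma Qz$, and let $\varphi'(x;v)$ be the one-sided directional derivative. Gaussian integration by parts gives
$$\sigma^{-1}\mathbb E[\langle z,s\rangle\varphi(x)]=\mathbb E\,\varphi'(x;Qs).$$
Homogeneity gives $\varphi'(x;x)=\varphi(x)$. The Lipschitz bound gives $|\varphi'(x;v)-\varphi'(x;v')|\le\|A^\top(v-v')\|$. Therefore
$$
|\varphi'(x;Qs)-\varphi(s)|\le\|A^\top(Qs-x)\|+|\varphi(x)-\varphi(s)|\le\|A^\top(I-Q)s\|+2\sigma\|A^\top Qz\| .
$$
Finally, $\mathbb E\|A^\top Qz\|\le1$. ∎

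**Lemma 3.2.** *Let $h$ have nonnegative entries, and let $M^2=\frac1K\sum_k\|\bar h_k\|^2>0$. Suppose $0\le\delta<1$ and $\operatorname{sd}_k(h)\ge\sigma(\|\bar h_k\|-\delta M)$ for every $k$. Then $\mathcal{NC}_1(h)\ge(1-\delta)^2K\sigma^2/(K-1)$.*

**Proof.** The triangle inequality in $\mathbb R^K$ gives $(\operatorname{Tr}\Sigma_W)^{1/2}\ge(1-\delta)\sigma M$. The class means have nonnegative inner products, so $\|h_G\|^2\ge M^2/K$. Hence $\operatorname{Tr}\Sigma_B=M^2-\|h_G\|^2\le(1-1/K)M^2$. ∎

### 3.2 Proof of Theorem 2.1: stationary points

Here $C$ denotes constants depending only on $K,\Lambda,\tau$. We choose a small $\epsilon$ in terms of these and $\eta$, then a small $\kappa$ in terms of $\epsilon$, and finally $c$.

Condition (2.2) gives $n\ge L^2/c^2$. Thus $q:=\lceil\kappa n/L\rceil$ is at most $2\kappa n/L$, and we may assume
$$
\sigma\le\epsilon,\qquad n\sigma^2\ge1,\qquad q\le\epsilon^2n,\qquad\binom Nq\le e^{\epsilon^2n/4}.
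\tag{3.3}
$$
Let $Z=[z_1,\dots,z_N]$ and $\xi_i=\langle z_i,s_i\rangle$. For $S\subset\{1,\dots,N\}$, let $Q_S$ be the projector onto the span of $\{x_i:i\in S\}$.

**Step 1: consequences of stationarity.** Write $f(x)=F(W_1^\top x)+b_L$ and $r_i=e_{y_i}-\operatorname{softmax}(f(x_i))$. For almost every $\theta$, all the outputs $f(x_i)$ are differentiable in $\theta$. At such points,
$$
\nabla_{W_1}\mathcal E=-\frac1N\sum_ix_ir_i^\top J_i,\qquad
\langle\nabla_{W_\ell}\mathcal E,W_\ell\rangle=-\frac1N\sum_i\langle r_i,f(x_i)-b_L\rangle,\qquad
\nabla_{b_L}\mathcal E=-\frac1N\sum_ir_i .
$$
Here $J_i$ is the Jacobian of $F$, so $\|J_i\|\le\prod_{j\ge2}\|W_j\|_F$. The middle formula is Euler's identity, used as in [16].

These relations and the bound on $J_i$ are preserved under limits and convex combinations. They therefore hold for every Clarke subgradient [3, Theorem 2.5.1].

At a stationary point, either $\sum_ir_i=0$ or $b_L=0$. It follows that all layers have the same Frobenius norm $w$, and
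$$
\lambda w^2=\frac1N\sum_i\langle r_i,f(x_i)-b_L\rangle=\frac1N\sum_i\langle r_i,f(x_i)\rangle .
\tag{3.4}
$$
Lemma 4.1(a) gives $\lambda w^2\le\log K$. Since $B=w^L$, this proves the last assertion of the theorem.

Now let $w>0$ and $\Lambda(\theta)\le\Lambda$. We claim that there are vectors $\delta_i$ such that
$$
A=\sum_ix_i\delta_i^\top,\qquad\sum_i\|\delta_i\|\le\sqrt2\Lambda,\qquad
\frac1N\sum_i\|f(x_i)-b_L\|^2\ge\frac{B^2}{2\Lambda^2}.
\tag{3.5}
$$
The first formula holds with $\delta_i=J_i^\top r_i/(N\lambda w)$. Thus
$$\sum_i\|\delta_i\|\le \frac{w^{L-2}}{\lambda N}\sum_i\|r_i\| .$$
There are two cases.

- Suppose $w^{L-2}/\lambda\le\Lambda$. The second formula in (3.5) follows from $\|r_i\|\le\sqrt2$. The third follows from (3.4) and the Cauchy–Schwarz inequality, because $\lambda w^2\ge B/\Lambda$.
- Suppose $\gamma(\theta)\ge B/\Lambda$. Then (3.4) and Lemma 4.1(a) give $\lambda w^2\ge\frac{\gamma(\theta)}{\sqrt2N}\sum_i\|r_i\|$, which yields the second formula. At least half of all ordered pairs of samples have different labels. So the total variance of $f$ is at least $\gamma(\theta)^2/2$, which yields the third.

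**Step 2: events that do not depend on the network.** Let $\mathcal F$ be the class of scalar bias-free ReLU networks with $L$ weight matrices, of arbitrary sizes, each of Frobenius norm at most one. For $\varphi\in\mathcal F$, $|S|=q$ and $i\notin S$, put
$$
u_i(\varphi)=\frac{\varphi(s_i+\sigma Q_Sz_i)-\varphi(s_i)}{\sigma},\qquad
G_{k,S}=\sup_{\varphi\in\mathcal F}\Big|\frac1n\sum_{i\in I_k\setminus S}\big(\xi_iu_i(\varphi)-\mathbb E_{z_i}[\xi_iu_i(\varphi)]\big)\Big| .
$$
We show that with probability at least $1-Ce^{-cn\sigma^2}$, for all $k$ and all $S$ of size $q$,
$$
\|Z\|\le C\sqrt n,\qquad\frac1n\sum_{i\in I_k}\xi_i^2\le1+\epsilon,\qquad\Big|\frac1n\sum_{i\in I_k}\xi_i\Big|\le\epsilon\sigma,\qquad\sum_{i\in S}\xi_i^2\le4\epsilon^2n,
\tag{3.6}
$$
$$
\sup_{\varphi\in\mathcal F}\Big|\frac1n\sum_{i\in I_k}\xi_i\varphi(s_i)\Big|\le\epsilon\sigma,\qquad G_{k,S}\le C\epsilon .
\tag{3.7}
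$$

The bounds (3.6) follow from Gaussian concentration. For the last one, $\|(\xi_i)_{i\in S}\|\le\sqrt q+\epsilon\sqrt n$ fails with probability at most $e^{-\epsilon^2n/2}$, and (3.3) allows a union bound over $S$.

For the first bound in (3.7), write $\xi_i\varphi(s_i)=\operatorname{sign}(\xi_i)\varphi(|\xi_i|s_i)$. By Theorem 4.2, the supremum has mean at most $3\sqrt{L/n}\le\epsilon\sigma/2$. It is an $n^{-1/2}$-Lipschitz function of $Z$, since $|\varphi(s_i)|\le1$. Gaussian concentration gives the bound.

To bound $G_{k,S}$, condition on $(z_i)_{i\in S}$, as in sample compression arguments [15]. This fixes $Q_S$, and $Z'=(z_i)_{i\in I_k\setminus S}$ remains standard Gaussian. Since
$$\mathbb E\big[\xi_i^2\|s_i+\sigma Q_Sz_i\|^2\big]\le2+2\sigma^2(q+2),$$
symmetrization, the same use of homogeneity, and Theorem 4.2 give
$$
\mathbb E\,G_{k,S}\le\frac C\sigma\sqrt{\frac{L(1+\sigma^2q)}n}\le C\sqrt{c+\kappa}\le\epsilon .
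$$

Let $\Omega$ be the set of $Z'$ with $\|Z'\|\le C\sqrt n$ and $\|\xi\|^2\le2n$, where vectors are indexed by $I_k\setminus S$. It has probability at least $3/4$, and it contains $Z'$ whenever (3.6) holds. On $\Omega$ we have $\|u(\varphi)\|\le\|Z'\|\le C\sqrt n$. Both $\xi$ and $u(\varphi)$ are $1$-Lipschitz in $Z'$ for the Frobenius norm. So the restriction of $G_{k,S}$ to $\Omega$ is $C/\sqrt n$-Lipschitz.

By Markov's inequality, $\Omega\cap\{G_{k,S}\le4\epsilon\}$ has probability at least $1/2$. By Gaussian isoperimetry, $Z'$ is within distance $\epsilon\sqrt n$ of this set, except with probability $e^{-\epsilon^2n/2}$. If also $Z'\in\Omega$, then $G_{k,S}\le C\epsilon$. A union bound over $k$ and $S$ proves (3.7).

**Step 3: compression of the first layer.** Assume (3.6) and (3.7), and fix a stationary point satisfying (3.5). We use Maurey's sampling argument [21].

Draw an index $i$ with probability $\pi_i\propto\|\delta_i\|$. The matrix $x_i\delta_i^\top/\pi_i$ has mean $A$. Its Frobenius norm is at most $\sqrt2\Lambda\max_i\|x_i\|\le C\sigma\sqrt n$. The average of $q$ independent copies therefore has mean squared distance at most
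$$C\sigma^2n/q\le C\sigma^2L/\kappa\le Cc/\kappa\le\epsilon^2$$
from $A$. Its columns lie in the span of at most $q$ training points. Hence there is a set $S$ of size $q$ with
$$
\|(I-Q_S)A\|_F\le\epsilon .
\tag{3.8}
$$

**Step 4: the floor.** Fix $2\le\ell\le L$ and a class $k$, and write $h=h_\ell$. Suppose $\bar h_k\ne0$, and put
$$\varphi(x)=\frac{\langle\bar h_k,h(x)\rangle}{B_\ell\|\bar h_k\|}.$$
This function is nonnegative, so it can be padded with scalar identity layers. Thus $\varphi\in\mathcal F$, with first matrix $A$, and $\bar\varphi_k=\|\bar h_k\|/B_\ell$.

Let $v_i=(\varphi(x_i)-\varphi(s_i))/\sigma$. By (3.1), (3.6) and (3.8),
$$
\sum_iv_i^2\le\|A^\top Z\|_F^2\le Cn,\qquad
\sum_{i\notin S}(v_i-u_i(\varphi))^2\le\|A^\top(I-Q_S)Z\|_F^2\le C\epsilon^2n .
$$
In particular, $\bar\varphi_k$ differs from $\frac1n\sum_{I_k}\varphi(s_i)$ by at most $C\sigma$, and $\bar\varphi_k\le C$. We obtain
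$$
\frac1n\sum_{I_k}\xi_iv_i\ \ge\ \frac1n\sum_{I_k\setminus S}\xi_iu_i(\varphi)-C\epsilon\ \ge\ \frac1n\sum_{I_k\setminus S}\varphi(s_i)-C\epsilon\ \ge\ \bar\varphi_k-C\epsilon .
$$
The first inequality uses Cauchy–Schwarz and (3.6). The second uses the bound on $G_{k,S}$, Lemma 3.1 and (3.8). The third uses (3.3).

Combining this with (3.6) and the first bound in (3.7) gives
$$
\sqrt{1+\epsilon}\ \operatorname{sd}_k(\varphi)\ \ge\ \frac1n\sum_{I_k}\xi_i\big(\varphi(x_i)-\bar\varphi_k\big)\ \ge\ \sigma(\bar\varphi_k-C\epsilon).
$$
Consequently,
$$
\operatorname{sd}_k(h)\ge\sigma\big(\|\bar h_k\|-C\epsilon B_\ell\big).
\tag{3.9}
$$
This is trivially true when $\bar h_k=0$.

Let $M$ be as in Lemma 3.2. Since $\|f-b_L\|\le(B/B_\ell)\|h\|$, the last bound in (3.5) gives
$$\operatorname{Tr}\Sigma_W(h)+M^2\ge\frac{B_\ell^2}{2\Lambda^2}.$$
If $\operatorname{Tr}\Sigma_W(h)\ge M^2$, then $\mathcal{NC}_1(h)\ge K/(K-1)$, and (2.3) holds. Otherwise $M\ge B_\ell/(2\Lambda)$, and (3.9) allows us to apply Lemma 3.2 with $\delta=C\epsilon$. For small $\epsilon$ this gives (2.3). ∎

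### 3.3 Global minimizers

The next two lemmas provide uniformity in the depth. They use the equivalence between weight decay and the product of norms [19]. They also use a comparison network whose middle layers have rank one, a device familiar from work on low-rank bias [11, 25].

**Lemma 3.3 (Comparison network).** *Suppose a scalar two-layer network $g$, with $D_0$ neurons and product of norms $B_g$, satisfies $|g(x_{ki})-k|\le1/4$ for all $k,i$. Then every architecture with $L\ge2$ and at least $D_0$ neurons in its first hidden layer contains a network with margin at least $1$ and $B\le4K^{3/2}B_g$. If $g$ has no biases, this network is homogeneous.*

**Proof.** Since $g>0$ on the data, it passes unchanged through single neurons of weight one. Define the logits by $f_j=4jg-2j^2$. On class $k$, for $j\ne k$,
$$f_k-f_j=2\big[(g-j)^2-(g-k)^2\big]\ge2\Big(\frac9{16}-\frac1{16}\Big)=1 .$$
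For $L=2$, merge the last two linear maps into one matrix of rank one. ∎

**Lemma 3.4.** *Suppose the architecture contains a network with margin at least $1$ and $B\le\Gamma$, where $\Gamma\ge1$. Let $m_0\ge8\log(2K)$. There is $c=c(K,\Gamma,m_0)>0$ such that, for $\lambda L\le c$, every global minimizer has the following properties, where $m=\log(1/\mathcal E(f))$.*

*(a) No network $\theta'$ of the architecture with $B(\theta')\le B$ has a smaller training loss.*

*(b) We have $m\ge m_0$ and $B\le2\Gamma m$, and each $\bar f_k$ has margin at least $m/2$ for the label $k$.*

*(c) If $B\ge1$, then $m\le3\log(1/\lambda)$.*

**Proof.** Multiply $W_\ell$ by $a_\ell>0$ and $b_\ell$ by $a_1\cdots a_\ell$, where $\prod_\ell a_\ell=1$. This leaves the function unchanged. By the AM–GM inequality, when $B>0$ the smallest penalty obtainable in this way is $\frac12\lambda LB^{2/L}$. It is attained exactly when all layers have equal norm.

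Multiplying the output of the comparison network by $t\ge1$ gives a loss below $Ke^{-t}$. Hence
$$\mathcal E(f)\le R_N(\theta)\le Ke^{-t}+\tfrac12\lambda Lt\Gamma .$$
Taking $t=m_0+\log(2K)$ and $c$ small gives $m\ge m_0$. A network with $B=0$ is constant and has loss at least $\log K$. So $B>0$, and (a) follows from optimality and rescaling.

For $t=m+\log K$, the scaled comparison network has loss below $e^{-m}$. By (a), $B\le\Gamma(m+\log K)\le2\Gamma m$.

Put $\mathcal E_k=\ell_{CE}(\bar f_k,k)$. Jensen's inequality gives
$$
\frac1K\sum_k\mathcal E_k\le\mathcal E(f).
\tag{3.10}
$$
Thus $\mathcal E_k\le Ke^{-m}\le1$. By Lemma 4.1(c), the margin of $\bar f_k$ is at least $m-\log(2K)\ge m/2$. This proves (b).

Finally, differentiate $R_N$ along a common scaling of $W_L$ and $b_L$. With Lemma 4.1(a), this gives
$$\lambda B^{2/L}=\frac1N\sum_i\langle r_i,f(x_i)\rangle\le\sqrt K\,e^{-m/2}.$$
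If $B\ge1$ and $\lambda\le1/K$, then (c) follows. ∎

### 3.4 Proof of Theorem 2.2: Gaussian mixtures

Here $C$ depends only on $K$ and $\Delta$. We choose a small $\epsilon$ and then $c$, so that in particular $\sigma\le\epsilon$. Put $\tau=1+d/n$. Let $P$ be the projector onto the span of the means, and let $\zeta\sim\mathcal N(0,P)$.

For $n\ge1/c$, the following two statements hold for every $k$ with probability at least $1-\eta$. First,
$$
\|Z\|\le C\sqrt{n\tau},\qquad\max_i\|Pz_{ki}\|\le C\sqrt{\log n},\qquad\frac1n\sum_ie^{2\|Pz_{ki}\|}\le C .
\tag{3.11}
$$
Second, a uniform index $i\in\{1,\dots,n\}$ can be coupled with $\zeta$ so that
$$
\mathbb E\|Pz_{ki}-\zeta\|^2\le\epsilon^2 .
\tag{3.12}
$$
These follow from Gaussian tail bounds and from the law of large numbers in dimension $K$, including convergence of the empirical measure in the quadratic Wasserstein distance.

Choose $v$ in the span of the means with $\langle v,\mu_k\rangle=k$ for all $k$. Then $\|v\|\le K^{3/2}/\Delta$. By (2.5) and (3.11), the function $g(x)=\langle v,x\rangle_+$ satisfies the hypothesis of Lemma 3.3. So Lemma 3.4 applies to every depth and all widths, with $\Gamma=\Gamma(K,\Delta)$.

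#### 3.4.1 The noise directions are negligible

Put $\nu=\|(I-P)A\|_F$ and $\rho=\|PA\|_F=\sqrt{1-\nu^2}$. By (3.11),
$$\frac1n\sum_i\|A^\top z_{ki}\|^2\le C(1+\nu^2\tau).$$
By (3.1) and $B\le2\Gamma m$, both $f(\mu_k)$ and every $f(Px_{ki})$ therefore lie within distance $m\omega$ of $\bar f_k$, where
$$\omega=C\sigma\big(\sqrt{\log n}+\nu\sqrt\tau\big)\le Cc .$$
So these vectors have margin at least $m/4$. In particular, $f\circ P$ is not constant, and $\rho>0$. Also $2B\ge\|f(\mu_1)-f(\mu_2)\|\ge\sqrt2m/4$, so $B\ge1$.

The function $f(Px)/\rho$ is computed by a network with the same product of norms $B$. By Lemma 4.1(b), (c) and (3.10), its loss is at most
$$\exp\big(-(1/\rho-1)m/8+2m\omega\big)\,\mathcal E(f).$$
Lemma 3.4(a) and $1/\rho-1\ge\nu^2/2$ give $\nu^2\le32\omega$. Multiplying by $\tau$ and using (2.5), we get $\nu^2\tau\le Cc(1+\nu\sqrt\tau)$. Hence $\nu\sqrt\tau\le\epsilon$ for small $c$.

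Together with (3.1), (3.11) and (3.12), this shows that under the coupling,
$$
\mathbb E\|h_\ell(x_{ki})-h_\ell(\mu_k+\sigma\zeta)\|^2\le C\epsilon^2\sigma^2B_\ell^2,\qquad2\le\ell\le L+1 .
\tag{3.13}
$$
Thus the empirical means and standard deviations of $h_\ell$, and of its projections on unit vectors, agree with their Gaussian counterparts up to $C\epsilon\sigma B_\ell$.

In particular, the features of class $k$ are within $C\sigma B_\ell$ of $h_\ell(\mu_k)$ in root mean square. For $j\ne k$, (3.1) and the margins of $f(\mu_k)$ and $f(\mu_j)$ give
$$\frac{B_\ell}{8\Gamma}\le\|h_\ell(\mu_k)-h_\ell(\mu_j)\|\le2B_\ell .$$
We conclude that
$$
\operatorname{Tr}\Sigma_W(h_\ell)\le C\sigma^2B_\ell^2,\qquad B_\ell^2/C\le\operatorname{Tr}\Sigma_B(h_\ell)\le CB_\ell^2 .
\tag{3.14}
$$
This proves the upper bounds in (a) and (b).

#### 3.4.2 Proof of Theorem 2.2(a)

Define $\varphi$ as in Step 4 of Section 3.2. Apply Lemma 3.1 with $Q=P$ and $s=\mu_k$. The variable $\langle z,\mu_k\rangle$ is centered and has variance at most one. By Cauchy–Schwarz, $\varphi(\mu_k+\sigma\zeta)$ has standard deviation at least $\sigma(\varphi(\mu_k)-2\sigma)$.

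Now (3.13) and $|\varphi(\mu_k)-\bar\varphi_k|\le C\sigma$ give (3.9). By (3.14), $M^2\ge\operatorname{Tr}\Sigma_B(h_\ell)\ge B_\ell^2/C$. Lemma 3.2 with $\delta=C\epsilon$ finishes the proof. ∎

#### 3.4.3 Proof of Theorem 2.2(b)

Put $\beta=\sigma B$. By Lemma 3.4 and $\lambda\ge e^{-c/\sigma}$, we have $\beta\le6\Gamma c\le\epsilon$.

We first normalize the logits. We have $\|\bar f_1-\bar f_j\|\le3B$, and the largest entry of $\bar f_j$ is the $j$-th. Hence $0\le(\bar f_1)_1-(\bar f_1)_j\le6B$. Adding the same constant to all entries of $b_L$ changes neither the objective nor the conclusions. So we may assume $\|\bar f_k\|\le CB$ for all $k$.

Fix $a\in(0,1]$, depending only on $\eta$, such that $a/\sqrt{e^{a^2}-1}\ge1-\eta/2$. Let $t=1-a\sigma$. Replace $W_1$ by $PW_1$ and divide all biases by $t$. The new network computes
$$\tilde f(x)=f(tPx)/t,$$
and its product of norms is at most $B$.

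Put $w_{ki}=\tilde f(x_{ki})-\bar f_k$ and $r_k=e_k-\operatorname{softmax}(\bar f_k)$. By (3.1), $\|w_{ki}\|\le C\beta(1+\|Pz_{ki}\|)$. Since $\mathcal E_k\le1$, Lemma 4.1(a) gives $\mathcal E_k\le2\|r_k\|$. Let $\bar w_k$ be the mean of the $w_{ki}$. Lemma 3.4(a), (3.10), the Taylor bound in Lemma 4.1(b), and (3.11) give
$$
0\le K\big(\mathcal E(\tilde f)-\mathcal E(f)\big)\le\sum_k\big(-\langle r_k,\bar w_k\rangle+C\beta^2\|r_k\|\big).
\tag{3.15}
$$

We now compute $\bar w_k$. Note that
$$t(\mu_k+\sigma\zeta)=\mu_k+\sigma(\zeta-a\mu_k)-a\sigma^2\zeta,\qquad 1/t=1+a\sigma+O(\sigma^2).$$
By (3.12) and (3.13),
$$
\bar w_k=a\sigma\bar f_k+\mathbb Ef\big(\mu_k+\sigma(\zeta-a\mu_k)\big)-\mathbb Ef(\mu_k+\sigma\zeta)+O(\epsilon\beta).
$$
Apply Lemma 4.3 to $\zeta\mapsto\langle r_k,f(\mu_k+\sigma\zeta)\rangle$, and use (3.13) once more. This gives
$$
\langle r_k,\bar w_k\rangle\ge a\sigma\langle r_k,\bar f_k\rangle-\sqrt{e^{a^2}-1}\ \operatorname{sd}_k(\langle r_k,f\rangle)-C\epsilon\beta\|r_k\| .
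\tag{3.16}
$$

By Lemma 4.1(a), $\langle r_k,\bar f_k\rangle\ge m\|r_k\|/3$. Hence $\beta\|r_k\|\le C\sigma\langle r_k,\bar f_k\rangle$. Combining (3.15) and (3.16), we obtain
$$
\sqrt{e^{a^2}-1}\ \sum_k\operatorname{sd}_k(\langle r_k,f\rangle)\ \ge\ (a-C\epsilon)\,\sigma\sum_k\langle r_k,\bar f_k\rangle .
$$
For small $\epsilon$, some class $k$ therefore satisfies
$$\operatorname{sd}_k(\langle r_k,f\rangle)\ge(1-\eta)\sigma\langle r_k,\bar f_k\rangle .$$
The function $\langle r_k,f\rangle$ is a positive multiple of a convex combination of the gaps $f_k-f_j$. This proves the last assertion of (b).

It also gives $\operatorname{Tr}\Sigma_W(f)\ge\sigma^2m^2/C$. By (3.2) and $B\le2\Gamma m$, we get $\operatorname{Tr}\Sigma_W(h_\ell)\ge\sigma^2B_\ell^2/C$. The lower bound in (b) now follows from (3.14). ∎

### 3.5 Proof of Theorem 2.3: general distributions

By universal approximation [14], some two-layer ReLU network $g$ satisfies $|g-k|\le1/4$ on $S_k$ for every $k$. Let $D_0$ be its width. Lemmas 3.3 and 3.4 then apply with a constant $\Gamma$ that depends only on the distributions.

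**Proof of (a).** Put $p=e^{-320\Gamma}$. Since $P_k(\partial S_k)=0$, there is $\delta_0>0$ such that the points within distance $\delta_0$ of the complement of $S_k$ have $P_k$-measure at most $p/2$, for every $k$. With probability $1-O(n^{-1})$, the following hold for all $k$.

(i) At most $pn$ samples of class $k$ lie within distance $\delta_0$ of the complement of $S_k$.

(ii) For $C(\log n/n)^{1/d}\le r\le1$, every ball of radius $r$ centered in $S_k$ contains at least $c_1r^dn$ samples of class $k$.

Statement (i) follows from Hoeffding's inequality. For (ii), take an $r'$-net of $S_k$ at each dyadic scale $r'\ge\frac C4(\log n/n)^{1/d}$. There are $O(n)$ net points in total. By (2.6) and the Chernoff bound, the $r'$-ball about a net point contains at least $\alpha r'^dn/2$ samples, except with probability $n^{-3}$. Every ball in (ii) contains such a ball with $r'\ge r/4$.

Take $m_0\ge\max\{40,\,40/\delta_0,\,8\log(2K)\}$ in Lemma 3.4. Since $2B\ge\|\bar f_1-\bar f_2\|\ge m/\sqrt2$, we have $B\ge1$. Hence $m\le3\log(1/\lambda)$. For small $c$, statement (ii) therefore applies with $r=1/(2\Gamma m)$.

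We claim that $\|f(x)-\bar f_k\|>2$ for some $k$ and some $x\in S_k$. Suppose not. Define $t$ by $1/t=1+40/m\le2$, and divide all biases by $t$. The new network computes $\tilde f(x)=f(tx)/t$ and has the same weights.

We have $\|tx_{ki}-x_{ki}\|\le40/m\le\delta_0$. By (i), $tx_{ki}\in S_k$ for all but $pn$ samples of class $k$. For these samples, $\|\tilde f(x_{ki})-\bar f_k/t\|\le4$. For the others, this distance is at most $4+160\Gamma$, because $f$ is $2\Gamma m$-Lipschitz.

By Lemma 4.1(c), $\ell_{CE}(\bar f_k/t,k)\le e^{-10}\mathcal E_k$. Lemma 4.1(b) and (3.10) now give
$$
\mathcal E(\tilde f)\le e^{-10}\big(e^8+pe^{8+320\Gamma}\big)\mathcal E(f)=2e^{-2}\mathcal E(f)<\mathcal E(f).
$$
This contradicts optimality and proves the claim.

On the ball of radius $1/(2\Gamma m)$ about the point $x$ of the claim, we have $\|f-\bar f_k\|\ge1$. By (ii), $\operatorname{Tr}\Sigma_W(f)\ge c_2m^{-d}$. The data lie in the unit ball, so $\operatorname{Tr}\Sigma_B(h_\ell)\le B_\ell^2$. With (3.2),
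$$\mathcal{NC}_1(h_\ell)\ge\frac{c_2m^{-d}}{B^2}\ge\frac{c_2}{4\Gamma^2}\,m^{-d-2}.$$
Since $m\le3\log(1/\lambda)$, part (a) follows. ∎

**Proof of (b).** There is a piecewise linear map $\mathbb R\to\mathbb R^K$ with $2(K-1)$ knots that equals $e_k$ on $[k-\frac14,k+\frac14]$. Pass $g$ through scalar layers as in Lemma 3.3, and implement this map with the last hidden layer.

The resulting network has zero square loss. Its product of norms is at most a constant $\Gamma'\ge1$ that does not depend on $L$. After rescaling its layers, comparison with a global minimizer gives
$$\frac1N\sum_i\|f(x_i)-e_{y_i}\|^2\le\lambda L\Gamma' .$$
Hence $\operatorname{Tr}\Sigma_W(f)\le\lambda L\Gamma'$. The one-hot vectors have between-class variance $1-1/K\ge1/2$, so $\operatorname{Tr}\Sigma_B(f)\ge1/4$ when $\lambda L$ is small. ∎

## 4 Appendix

**Lemma 4.1 (Cross-entropy).** *Let $v\in\mathbb R^K$ have margin $\gamma$ for the label $y$. Put $E=\ell_{CE}(v,y)$, $p=\operatorname{softmax}(v)$ and $r=e_y-p$, so that $p_y=e^{-E}$.*

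*(a) We have*
$$1-p_y\le\|r\|\le\sqrt2(1-p_y),\qquad\gamma(1-p_y)\le\langle r,v\rangle\le\min\{\log K,\sqrt{KE}\}.$$

*(b) For every $w\in\mathbb R^K$,*
$$\ell_{CE}(v+w,y)\le e^{2\|w\|}E,\qquad\ell_{CE}(v+w,y)\le E-\langle r,w\rangle+\|w\|^2e^{2\|w\|}E .$$

*(c) We have $e^{-\gamma}\le e^E-1\le(K-1)e^{-\gamma}$. If $\gamma\ge\log K$ and $t\ge1$, then $\ell_{CE}(tv,y)\le e^{-(t-1)\gamma/2}E$.*

**Proof.** (a) The bounds on $\|r\|$ follow from $\sum_{k\ne y}p_k=1-p_y$. Next,
$$\langle r,v\rangle=\sum_{k\ne y}p_k(v_y-v_k)=\sum_{k\ne y}p_k\log(p_y/p_k).$$
The first sum gives the lower bound. The second is at most $\sum_{k\ne y}p_k\log(1/p_k)$. This is at most $\log K$, and also at most $\sum_{k\ne y}\sqrt{p_k}\le\sqrt{KE}$.

(b) The gradient of the loss is $-r$, and $\|r\|\le2E$. So $\log\ell_{CE}$ is $2$-Lipschitz, which is the first bound. The Hessian is positive semidefinite with trace $1-\|p\|^2\le2E$. Taylor's formula and the first bound give the second.

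(c) The first statement follows from $e^E-1=\sum_{k\ne y}e^{v_k-v_y}$. For $t\ge1$, the loss $E(t)=\ell_{CE}(tv,y)$ is then at most one. By (a),
$$E'(t)\le-\gamma\big(1-e^{-E(t)}\big)\le-\gamma E(t)/2,$$
and integration finishes the proof. ∎

**Theorem 4.2 (Golowich, Rakhlin and Shamir [7, Theorem 1]).** *Let $\mathcal F$ be the class of scalar bias-free ReLU networks with $L$ weight matrices, each of Frobenius norm at most one. For any $v_1,\dots,v_n\in\mathbb R^d$ and independent uniform signs $\varepsilon_i$,*
$$
\mathbb E\sup_{\varphi\in\mathcal F}\sum_i\varepsilon_i\varphi(v_i)\le\big(\sqrt{2L\log2}+1\big)\Big(\sum_i\|v_i\|^2\Big)^{1/2}.
$$

The bound does not depend on the widths. Since $\mathcal F=-\mathcal F$, it also holds with an absolute value around the sum.

**Lemma 4.3 (Chapman–Robbins inequality [2]).** *Let $\zeta$ be a standard Gaussian vector in a Euclidean space, and let $v$ belong to that space. If $\psi(\zeta)$ is square integrable, then*
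$$|\mathbb E\psi(\zeta-v)-\mathbb E\psi(\zeta)|^2\le\big(e^{\|v\|^2}-1\big)\operatorname{Var}\psi(\zeta).$$

**Proof.** The difference of means is the covariance of $\psi(\zeta)$ with the likelihood ratio $e^{-\langle v,\zeta\rangle-\|v\|^2/2}$. This ratio has variance $e^{\|v\|^2}-1$. Apply the Cauchy–Schwarz inequality. ∎

We also used three standard Gaussian facts [27].

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- The $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
- A $d\times N$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt N$.
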